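# A Complete Asymptotic Expansion of the Shtarkov Sum for Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

The worst case minimax redundancy of a class of sources is the logarithm of its Shtarkov sum $D_n$ plus a term caused by rounding code lengths. We consider Markov sources of fixed order $r\ge1$ over a fixed alphabet of size $m\ge2$, with arbitrary initial distribution. Jacquet and Szpankowski found the leading term of $D_n$, which has order $n^{d/2}$ with $d=m^r(m-1)$. We prove that $D_n$ has an expansion to all orders in powers of $n^{-1/2}$ and $\ln n$, with coefficients that may be periodic in $n$. Unlike the memoryless expansion, it always contains logarithms, and we locate the first one. The first $2m-2$ terms are pure powers, and the next is an explicit nonzero multiple of $n^{d/2-m+1}\ln^2n$. We also show that the rounding term converges at rate $O(n^{-cd^{1/3}})$, where $c>0$ is an absolute constant. In particular, for $r\ge8$ the logarithmic term appears in the redundancy of optimal binary prefix codes.

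**Index terms:** Minimax redundancy, Markov sources, Markov types, de Bruijn graphs, asymptotic expansions, exponential sums.

## 1 Introduction

Codes operate on blocks of finite length, so a limit formula for redundancy is most useful when its corrections are understood. For memoryless sources, the corrections to the ideal minimax code length form a power series in $n^{-1/2}$. This paper asks what replaces that series when the source has memory.

We begin with definitions. Let $\mathcal A$ be an alphabet of size $m\ge2$. Let $\mathcal M_r$ be the class of Markov sources of order $r\ge1$ over $\mathcal A$, with an arbitrary distribution of the first $r$ symbols. Put $\hat P(x)=\sup_{P\in\mathcal M_r}P(x)$ and $\log=\log_2$. The *worst case minimax redundancy* and the *Shtarkov sum* [11] are

$$R_n^*=\min_L\max_{x\in\mathcal A^n}\,[L(x)+\log\hat P(x)],\qquad D_n=\sum_{x\in\mathcal A^n}\hat P(x),$$

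where $L$ ranges over the length functions of binary prefix codes. If real lengths are allowed, the minimum is $\log D_n$.

Jacquet and Szpankowski [7] showed that $D_n\sim A_0(n/2\pi)^{d/2}$, where $d=m^r(m-1)$. They suggested that their method could in principle yield a full expansion. The obstacle is that Stirling's series cannot be summed term by term over Markov types. The corrections diverge at the boundary, especially near types whose transition graph almost falls apart.

We prove three results, all for fixed $m$ and $r$. Theorem 1 expands $D_n$ to all orders. Theorem 2 shows that the first logarithmic term has relative order exactly $n^{1-m}\ln^2n$, and gives its coefficient. This term comes from strings that rarely enter or leave a constant context $aa\cdots a$. Theorem 3 gives a polynomial rate for the convergence of $R_n^*-\log D_n$.

Earlier precise results for Markov sources stop at the constant term of the redundancy. Rissanen [10] expressed that constant through Fisher information. Takeuchi, Kawabata and Barron [15] attained it with a modified Jeffreys mixture. Drmota and Szpankowski [2] treated integer lengths with error $o(1)$. For growing alphabets, Tatwawadi, Jiao and Weissman [16] bounded the average redundancy. Full expansions are known for memoryless sources (Szpankowski [14]) and for i.i.d. exponential families on compact parameter sets under Cramér's condition (Dowty [1]). Neither expansion has logarithmic corrections.

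Section 2 states our results and Section 3 proves them. We write $f\ll g$ for $f=O(g)$, and implied constants may depend on $m$ and $r$. We also put

$$V=m^r,\qquad E=m^{r+1},\qquad N=n-r,\qquad X=N/2\pi .$$

## 2 Main Results

The logarithmic coefficient is a product of a memoryless constant and an integral over Markov types. We introduce these in turn.

### 2.1 A Constant from Memoryless Sources

Let $b(x)=x^xe^{-x}/\Gamma(x+1)$, with $b(0)=1$. Stirling's series gives

$$b(x)=(2\pi x)^{-1/2}\,\tilde b(1/x),\qquad x>0,\tag{1}$$

where $\tilde b$ is positive and smooth on $[0,\infty)$ and $\tilde b(0)=1$. As in [14], $B(z)=\sum_{t\ge0}b(t)z^t$ equals $1/(1-T)$, where $Te^{1-T}=z$. Setting $z=e^{-\sigma^2/2}$ and inverting the series, we get

$$B=\frac1\sigma+\frac13+\frac\sigma{12}+\frac{2\sigma^2}{135}+\frac{\sigma^3}{864}-\frac{\sigma^4}{2835}-\frac{139\sigma^5}{777600}-\frac{\sigma^6}{25515}+\cdots.\tag{2}$$

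Write $B^{m-1}=\sum F_l\sigma^l$ and $(V-1+z)B^{m-1}=\sum\hat F_l\sigma^l$. Singularity analysis [4] gives

$$\beta(t):=[z^t]B(z)^{m-1}\sim\sum_l\frac{2^{l/2}F_l}{\Gamma(-l/2)}\,t^{-1-l/2}.\tag{3}$$

Let $\gamma$ be the coefficient of $t^{-2}$ in the expansion of $\beta(t)[(V-1)\beta(t)+\beta(t-1)]$. By the reflection formula,

$$\gamma=-\frac1{2\pi}\sum_{|l|\le m-1}l\sin\Big(\frac{\pi l}2\Big)F_l\hat F_{-l}.\tag{4}$$

From (2) we find the following values.

| $m$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $\pi\gamma$ | $\frac{3-V}{12}$ | $\frac{45-23V}{405}$ | $\frac{7791-3391V}{90720}$ | $\frac{14219-6683V}{255150}$ |

### 2.2 Markov Types

The de Bruijn graph $\mathcal G$ has vertex set $\mathcal A^r$ and edge set $\mathcal A^{r+1}$. An edge $e$ leads from its prefix $e^-$ to its suffix $e^+$. For a vector $y$ indexed by edges, put

$$y_w=\sum_{e^-=w}y_e,\qquad |y|=\sum_ey_e,\qquad \partial y(w)=y_w-\sum_{e^+=w}y_e .$$

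A string of length $n$ is a walk with $N$ steps, and its *type* $k$ is the vector of edge counts. Its maximal probability is $\prod_ek_e^{k_e}/\prod_wk_w^{k_w}$.

Let $\mathcal F_N^{uv}$ consist of the nonnegative integer vectors with $|k|=N$ and $\partial k=\delta_u-\delta_v$. A walk from $u$ to $v$ of type $k$ amounts to an ordering of the exits from each vertex, such that the last exits from the vertices other than $v$ form a tree directed towards $v$. This form of Whittle's enumeration [17] gives

$$D_n=\sum_{u,v}\sum_{k\in\mathcal F_N^{uv}}W_v(k),\qquad W_v(k)=\frac{\prod_eb(k_e)}{\prod_wb(k_w)}\sum_{\mathcal T}\prod_{e\in\mathcal T}\frac{k_e}{k_{e^-}}.\tag{5}$$

Here $\mathcal T$ ranges over the trees in $\mathcal G$ directed towards $v$ with vertex set $\{v\}\cup\{w:k_w>0\}$.

Let $H$ be a strongly connected subgraph of $\mathcal G$ containing a loop. Let $\mathcal K_H$ be the polytope of vectors $y\ge0$ on its edges with $\partial y=0$ and $|y|=1$. Normalize Lebesgue measure $dy$ on $\mathcal K_H$ so that the lattice of integer vectors with $\partial k=0$, $|k|=0$ has covolume one. Define

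$$f_H(y)=\frac{\prod_{w\in H}y_w^{1/2}}{\prod_{e\in H}y_e^{1/2}}\sum_{\mathcal T}\prod_{e\in\mathcal T}\frac{y_e}{y_{e^-}},\qquad d\mu_H=f_H\,dy,\qquad I(H)=\mu_H(\mathcal K_H).$$

The sum is over the spanning trees of $H$ directed towards any root. Lemma 4 shows that $I(H)$ is finite. We omit the subscript when $H=\mathcal G$.

Let $\mathcal G_a$ be $\mathcal G$ with the vertex $a^r$ deleted. It is strongly connected, because a passage from $ba^{r-1}$ through $a^r$ to $a^{r-1}c$ can be replaced by the edge $ba^{r-1}c$. By symmetry, $I(\mathcal G_a)$ does not depend on $a$.

### 2.3 Minimax Redundancy for Markov Sources

**Theorem 1.** *Fix $m\ge2$ and $r\ge1$, and let $\Lambda=\operatorname{lcm}(1,\dots,V)$. There are polynomials $P_{j,\ell}$ of degree at most $d$, for $j\ge0$ and $\ell\in\mathbb Z/\Lambda\mathbb Z$, such that for every fixed $J$*

$$D_n=\sum_{j<J}X^{(d-j)/2}P_{j,\,N\bmod\Lambda}(\ln N)+O\big(N^{(d-J)/2}\ln^dN\big).\tag{6}$$

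We do not determine whether the dependence on $N\bmod\Lambda$ actually occurs. It is absent from the terms displayed in the next theorem.

**Theorem 2.** *Fix $m\ge2$ and $r\ge1$. There are constants $A_j$ such that*

$$D_n=\sum_{j=0}^{2m-3}A_jX^{(d-j)/2}+X^{d/2-m+1}\big(C\ln^2N+O(\ln N)\big),\qquad C=\frac m2\,\gamma\,I(\mathcal G_a).\tag{7}$$

*The constant $C$ is positive for $(m,r)=(2,1)$ and negative in every other case. Moreover $A_0=VI(\mathcal G)$ and $A_1=\frac V3\sum_eI(\mathcal G-e)$, where $e$ ranges over the edges whose removal leaves $\mathcal G$ strongly connected.*

For example, let $m=2$ and $r=1$. The integral evaluated in [7, Section 2.3] gives $I(\mathcal G)=4G$, where $G$ is Catalan's constant. Removing a loop gives $I(\mathcal G-e)=\varpi:=\int_0^{1/2}[t(1-t)(1-2t)]^{-1/2}dt$, and $I(\mathcal G_a)=1$. Hence

$$D_n=\frac{4G}\pi\,n+\frac{4\varpi}3\sqrt{\frac n{2\pi}}+\frac{\ln^2n}{12\pi}+O(\ln n).$$

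We now turn to integer code lengths.

**Theorem 3.** *Fix $m\ge2$ and $r\ge1$, and let $q=m^{r-1}\lfloor m/2\rfloor^2$. If $\kappa>0$ satisfies either $\kappa<q/(q+2)$ or $4\kappa(2\kappa+3)^2<q$, then*

$$R_n^*=\log D_n-\log\ln2+O(n^{-\kappa}).$$

Since $q\ge d/9$, one may take $\kappa=cd^{1/3}$ with an absolute constant $c>0$. One may take $\kappa=m-1$ whenever $4(m-1)(2m+1)^2<q$, which holds for every $m$ if $r\ge8$. In that case there are constants $c_j$ such that

$$R_n^*=\frac d2\log X+\log\frac{A_0}{\ln2}+\sum_{j=1}^{2m-3}\frac{c_j}{N^{j/2}}+\frac C{A_0\ln2}\,\frac{\ln^2N}{X^{m-1}}+O\Big(\frac{\ln N}{N^{m-1}}\Big).$$

**Remark.** These results correct three details of [7]. The relative error $O(1/n)$ stated there for $D_n$ has true order $n^{-1/2}$. The binary first-order constant is $8G$ rather than $16G$. For binary codes the rounding constant is $-\log\ln2$ for all $m$, which agrees with the expression in [7] at $m=2$.

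## 3 Analysis and Proofs

### 3.1 Two Summation Lemmas

The first lemma is an Euler–Maclaurin formula with a singular endpoint, in the spirit of Navot [9]. We state it in a form that can be iterated.

Call a sequence $g_t\in C^\infty([0,1]^q)$, $t\ge1$, *expandable of degree $l$* if, for every $J$ and in every $C^p$ norm,

$$g_t=\sum_{\alpha\ge-J}\ \sum_{i=0}^lt^\alpha(\ln t)^i\,g_{\alpha,i}+O(t^{-J}).$$

Here $\alpha\in\frac12\mathbb Z$ is bounded above and the $g_{\alpha,i}$ are smooth, possibly zero.

**Lemma 1.** *If $g_t(x',x)$ is expandable of degree $l$, where $x$ is the last variable, then $S_M(x')=\sum_{t=1}^Mg_t(x',t/M)$ is expandable of degree $l+1$. Its terms containing $\ln^{l+1}M$ are*

$$\frac{\ln^{l+1}M}{l+1}\sum_{j\ge0}\frac{M^{-j}}{j!}\,\partial_x^jg_{-1-j,\,l}(x',0).\tag{8}$$

*The same holds for the sum over $t<M$.*

**Proof.** Every step commutes with differentiation in $x'$, so we suppress $x'$. For a remainder $h_t=O(t^{-J-2})$, Taylor's formula gives

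$$\sum_{t\le M}h_t(t/M)=\sum_{j<J}\frac{M^{-j}}{j!}\sum_{t=1}^\infty t^jh_t^{(j)}(0)+O(M^{-J}).$$

For a main term $t^\alpha(\ln t)^ig(t/M)$, write $g(x)=\sum_{j<p}c_jx^j+x^pR(x)$. The monomials give $c_jM^{-j}\sum_{t\le M}t^{\alpha+j}\ln^it$. By the Euler–Maclaurin formula this has an expansion of degree $i$, with the extra term $c_jM^{-j}\ln^{i+1}M/(i+1)$ when $\alpha+j=-1$.

What remains is $M^\alpha\sum x^{\alpha+p}(\ln M+\ln x)^iR(x)$, summed over $x=t/M$. For large $p$, the functions $x^{\alpha+p}(\ln x)^{i'}R(x)$ have as many continuous derivatives on $[0,1]$ as we wish. The Euler–Maclaurin formula then expands their Riemann sums in powers of $M$ to any prescribed order. Omitting $t=M$ changes none of these arguments. ∎

The second lemma is a standard application of the Mellin transform [3].

**Lemma 2.** *Let $\omega_1,\dots,\omega_q$ be roots of unity, of which $p$ differ from 1. There are distributions $\nu_j$ such that for $\phi\in C_c^\infty(\mathbb R^q)$ and real $M\ge1$,*

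$$\sum_{t_1,\dots,t_q\ge0}\phi(t/M)\prod_ib(t_i)\omega_i^{t_i}=\sum_{p\le j<J}\nu_j(\phi)M^{(q-j)/2}+O(M^{(q-J)/2}).$$

*The error is uniform when the support and derivatives of $\phi$ are bounded. If $p=0$, then $\nu_0=\prod_i(2\pi x_i)^{-1/2}dx_i$ on the positive orthant, and $\nu_1$ is the sum of the measures obtained by replacing one factor by $\frac13\delta_0$.*

**Proof.** By iteration it suffices to take $q=1$. The sum equals

$$\phi(0)+\frac1{2\pi\mathbf i}\int_{\Re s=1}Z(s)\phi^*(s)M^s\,ds,$$

where $Z(s)=\sum_{t\ge1}b(t)\omega^tt^{-s}$ and $\phi^*(s)=\int_0^\infty\phi(x)x^{s-1}dx$.

By (1), in any right half-plane $Z$ is a finite combination of periodic zeta functions plus an absolutely convergent series. Thus $Z$ grows polynomially in vertical strips. It is entire if $\omega\ne1$, and otherwise has at most simple poles at $\frac12,-\frac12,\dots$. The function $\phi^*$ decays rapidly in vertical strips and has at most simple poles at $0,-1,\dots$. All poles of the integrand are therefore simple, and shifting the contour gives the expansion.

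For $\omega=1$ the first two terms are $\phi^*(\frac12)\sqrt{M/2\pi}$ and $(1+Z(0))\phi(0)$. The argument also applies to $\phi(x)=e^{-x}$, and comparison with (2) gives $1+Z(0)=\frac13$. ∎

### 3.2 Proof of Theorem 1

We split the types into free pieces, as in Stanley [13], and then order the variables by size, as in Hepp's sector decomposition [6].

Fix $u$ and $v$. Let $g_1,g_2,\dots$ be the simple cycles of $\mathcal G$, viewed as edge vectors and each multiplied so that $|g_i|=\Lambda$. Every integer vector $k\ge0$ with $\partial k=\delta_u-\delta_v$ is a simple path plus cycles. It can therefore be written as $k^0+\sum t_ig_i$, with integers $t_i\ge0$ and $k^0$ in a fixed finite set.

For each $k$ select the lexicographically least pair $(k^0,t)$. For fixed $k^0$, the selected vectors $t$ are closed under decreasing a coordinate. By Dickson's lemma, being selected depends only on the numbers $\min(t_i,c)$, for some constant $c\ge1$. After relabeling, $\bigcup_N\mathcal F_N^{uv}$ is thus the disjoint union of a finite set and finitely many pieces

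$$\{k^0+t_0g_0+\dots+t_qg_q:\ t_i\ge1\},\qquad k^0\ge0 .$$

Representations within a piece are unique. Its generators are therefore linearly independent in $\ker\partial$, so $q\le d$.

On a piece, the support of $k$ is constant. By (1) and (5), $W_v(k)$ is a finite sum of products of factors $\ell^\alpha h(1/\ell)$. Here $\alpha\in\frac12\mathbb Z$, the function $h$ is smooth on $[0,\infty)$, and $\ell$ is a nonzero affine form in $t$ with nonnegative coefficients. The condition $|k|=N$ reads $\sum t_i=M$, where $M=(N-|k^0|)/\Lambda$ must be an integer.

Insert a smooth partition of unity in $t/M$, each member of which is supported where a specified variable exceeds $M/(2q+2)$. Say this variable is $t_0$, and eliminate it. The others may then range freely over $[1,M]$. Split their range according to their order, breaking ties by index. A typical part is $M\ge t_1\ge\dots\ge t_q\ge1$, with some inequalities strict. Put

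$$x_1=t_1/M,\quad x_2=t_2/t_1,\quad\dots,\quad x_q=t_q/t_{q-1},\quad x_{q+1}=1/t_q .$$

Let $t_j$ be the first variable occurring in a form $\ell$. Then $\ell$ equals $t_j$ (or $M$, if $j=0$) times a polynomial in $x$ that is positive on the support of the cutoff in $[0,1]^{q+1}$. Also $1/M,1/t_1,\dots,1/t_q$ are monomials in $x$. So each summand has the form

$$M^{\alpha_0}t_1^{\alpha_1}\cdots t_q^{\alpha_q}\,g(x_1,\dots,x_{q+1}),\qquad g\in C^\infty([0,1]^{q+1}).$$

The sequence $t_q^{\alpha_q}g(\cdot,1/t_q)$ is expandable of degree 0. By Lemma 1, summing over $t_q$ leaves an expandable sequence of degree 1 indexed by $t_{q-1}$. After $q$ such steps we have an expansion in $M$ of degree $q\le d$.

We substitute $M=(N-|k^0|)/\Lambda$ and add the finitely many contributions. No power above $N^{d/2}$ survives, because $D_n\ll N^{d/2}$ by (13) below. ∎

### 3.3 Cuts and Nearly Disconnected Types

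A *cut* is the set of edges with exactly one end in a given nonempty proper set of vertices. For a set $H'$ of edges of a graph $H$, let $\Delta(H')$ be the number of edges outside $H'$ minus the number of vertices with no outgoing edge in $H'$. Call an edge set of $\mathcal G$ *extremal* if it consists of the edges of some $\mathcal G_a$, with or without the loop at $a^r$.

Part (i) below is a form of the known super edge-connectivity of de Bruijn graphs (cf. [12]).

**Lemma 3.** *The following hold in $\mathcal G$.*

*(i) Every cut has at least $2m-2$ edges, with equality only for the cut around a vertex $a^r$.*

*(ii) If $H'$ is a nonempty union of directed cycles and is disjoint from some cut, then $\Delta(H')\ge2m-2$, with equality only if $H'$ is extremal.*

*(iii) If $\omega_e=\zeta\,\xi(e^-)/\xi(e^+)$, where $\zeta\ne1$ and $\xi$ is a nonvanishing function on vertices, then $\omega_e\ne1$ for at least $2m-2$ edges.*

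**Proof.** For $z\in\mathcal A^{r-1}$, the $m^2$ edges $azb$ form a *block*, with tails $az$ and heads $zb$.

(i) Let the vertex set defining the cut contain $p_z$ tails and $q_z$ heads of block $z$. The block contributes $p_z(m-q_z)+q_z(m-p_z)$ edges. This is zero if $p_z=q_z\in\{0,m\}$ and at least $m$ otherwise. A cut with fewer than $2m$ edges thus lies in a single block $z$. Since $\sum p_z=\sum q_z$, that block has $p_z=q_z$, and the cut has $2p_z(m-p_z)\ge2m-2$ edges.

For $r=1$ the equality case follows. For $r\ge2$, regard the vertices of $\mathcal G$ as edges of the de Bruijn graph of order $r-1$. At each of its vertices other than $z$, all incident edges lie on one side of the cut. That graph is Hamiltonian, so it stays connected as an undirected graph when $z$ is deleted. Hence all its edges, except a loop at $z$, lie on one side.

(ii) Let $U$ be the set of vertices untouched by $H'$. If $U$ is empty, apply (i). Otherwise $H'$ omits the $m|U|$ edges with tail in $U$ and all edges entering $U$. The latter make up half of a cut. So $\Delta(H')\ge(m-1)|U|+m-1$, and the value $2m-2$ forces $H'$ to be the edge set of some $\mathcal G_a$.

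(iii) On a block, $\omega$ is a matrix of rank one. If one entry differs from 1, then at least $m$ do: either every row has such an entry, or some row is all ones and every row is constant. Loops have $\omega_e=\zeta$. For $r\ge2$ they lie in $m$ different blocks, which gives $m^2$ edges.

For $r=1$ we have $\omega_{ab}\omega_{ba}=\zeta^2$. If $\zeta^2\ne1$, at least half of the edges have $\omega_e\ne1$. If $\zeta=-1$, the edges with $\omega_e=1$ form a bipartite graph, and the same conclusion holds. Finally, $m^2/2\ge2m-2$. ∎

Let $\lambda(y)$ be the least total $y$-weight of a cut, and put

$$U_a(\varepsilon)=\{y:\ y_e>4\varepsilon\text{ for }e\in\mathcal G_a,\ \ |y_e|<\varepsilon/4\text{ for }e\notin\mathcal G_a\}.$$

A *box* is a nonempty set $\{y\in\mathcal K_H:2^{-i_e-1}<y_e\le2^{-i_e}\text{ for all }e\}$ with integers $i_e\ge0$.

**Lemma 4.** *Each $I(H)$ is finite. For any point $y$ of a box,*

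$$\mu_H(\text{box})\ll\prod_ey_e^{1/2}\prod_wy_w^{-1/2}.\tag{9}$$

*For $0<\rho,\varepsilon\le\frac12$,*

$$\mu(\lambda\le\rho)\ll\rho^{m-1}\ln(1/\rho),\tag{10}$$

$$\mu\Big(\{\lambda\le\rho\}\setminus\bigcup_aU_a(\varepsilon)\Big)\ll\rho^{m-1}\big(\varepsilon^{1/3}\ln(1/\rho)+\ln(1/\varepsilon)\big).\tag{11}$$

**Proof.** Fix a tree $\mathcal T$ in the definition of $f_H$. The coordinates outside $\mathcal T$ parametrize $\ker\partial$, so $1=|y|=\sum_{e\notin\mathcal T}c_ey_e$ with bounded integers $c_e$. Some term has $c_e\ne0$ and $y_e\gg1$. Eliminating that coordinate shows that the box has volume $\ll\prod_{e\notin\mathcal T}y_e$. Multiplying by the $\mathcal T$-term of $f_H$ gives (9).

Put $H_s=\{e:i_e\le s\}$. The right side of (9) has order $2^{-\frac12\sum_{s\ge0}\Delta(H_s)}$, and $\Delta\ge0$. A circulation is a sum of at most $E$ cycle flows, so each edge $e$ lies on a cycle whose edges all have weight at least $y_e/E$. Hence $H_s$ is a nonempty union of cycles for all but boundedly many $s$.

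If such a union is proper, strong connectivity gives a missing edge leaving a vertex that it touches, so $\Delta(H_s)\ge1$. The box thus has measure $\ll2^{-\max i_e/2}$, and $I(H)<\infty$.

Now let $H=\mathcal G$ and $\rho=2^{-\ell}$, and take a box meeting $\{\lambda\le\rho\}$. For $s<\ell$, the set $H_s$ is disjoint from a cut. Let $p$ count the $s<\ell$ with $H_s$ not extremal, together with the $s\ge\ell$ with $H_s$ proper. By Lemma 3(ii), the box has measure $\ll\rho^{m-1}2^{-p/2}$.

Two nested extremal sets differ in at most one edge. Hence all $i_e$ lie in $[0,p]\cup[\ell-p,\ell+p]$, with at most one exception. There are $\ll(p+1)^E\ell$ such boxes, and summing over $p$ gives (10).

For (11), the boxes with $2^{-p}<8\varepsilon$ contribute $\ll\rho^{m-1}\varepsilon^{1/3}\ell$. The boxes with no exceptional index, or with an exceptional index $i^*$ such that $2^{-i^*}\ge\varepsilon/4$, contribute $\ll\rho^{m-1}\ln(1/\varepsilon)$. In every other box, $i_e\le p$ on some $\mathcal G_a$ and $i_e\ge i^*$ elsewhere. Such a box lies in $U_a(\varepsilon)$. ∎

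We also need to compare sums with integrals. For $y\in\mathcal K$ and $\rho\le\frac12$, let

$$\Omega(y,\rho)=(1-\rho)y+\rho\,\{y'\in\mathcal K:\ y'_e\ge1/(2E)\text{ for all }e\}.$$

This set lies within distance $\rho$ of $y$ in the maximum norm, and its $e$th coordinate has order $y_e+\rho$. Therefore

$$\mu(\Omega(y,\rho))\asymp\rho^df(y+\rho\mathbf 1).\tag{12}$$

Given $k\in\mathcal F_N^{uv}$, add the walk of length $r$ from $v$ to $u$ and divide by $n$. This gives a point $y(k)\in\mathcal K$. The sets $\Omega_k=\Omega(y(k),1/n)$ have bounded overlap, and $Ny_e\asymp k_e+1$ on $\Omega_k$. Extend each tree in (5) to a spanning tree and use $b(t)\asymp(t+1)^{-1/2}$. Since $f$ is homogeneous of degree $-d/2$, we obtain

$$W_v(k)\ll f(k+\mathbf 1)\ll N^{d/2}\mu(\Omega_k).\tag{13}$$

### 3.4 Proof of Theorem 2

Write $D[\chi]$ for the sum (5) with the extra factor $\chi(k/N)$.

#### 3.4.1 The Pure Powers

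**Lemma 5.** *There is $c>0$ with the following property. Let $\mathcal B$ be the ball, in the maximum norm, of radius $\rho\le c\lambda(y^0)$ about $y^0\in\mathcal K$. Let $\chi$ be smooth and supported in $\mathcal B$, with derivatives of order $j$ bounded by $O_j(\rho^{-j})$. Then, uniformly for $N\rho\ge1$,*

$$D[\chi]=\sum_{j<2m-2}A_j[\chi]X^{(d-j)/2}+O\big(N^{d/2}\mu(\mathcal B)(N\rho)^{1-m}\big),$$

*where $A_j[\chi]\ll\mu(\mathcal B)\rho^{-j/2}$ does not depend on $N$. Moreover $A_0[\chi]=V\int\chi\,d\mu$ and $A_1[\chi]=\frac V3\sum_e\int\chi\,d\mu_{\mathcal G-e}$, with $e$ as in Theorem 2.*

**Proof.** Call an edge *small* if $y_e^0\le2\rho$ and *large* otherwise. For sufficiently small $c$, the large edges meet every cut and contain a directed cycle. So the map $\Pi k=(\partial k,|k|)$ attains its full rank $V$ on the large edges. Choose $V$ large edges forming a basis $\mathcal E_0$. They connect all vertices.

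The remaining $d$ counts $t=(k_e)_{e\notin\mathcal E_0}$ determine $k\in\mathcal F_N^{uv}$. The resulting vector is integral exactly when $(\delta_u-\delta_v,N)-\Pi t$ lies in $\Pi\mathbb Z^{\mathcal E_0}$. This lattice has finite index $\iota$ in $\mathbb Z_0^V\times\mathbb Z$, where $\mathbb Z_0^V$ denotes the integer vectors with sum zero. Since $\mathcal G$ is connected and has a loop, $\Pi$ maps the integer edge vectors onto that group. Hence the normalized measure on $\mathcal K$ is $\iota^{-1}\prod_{e\notin\mathcal E_0}dy_e$. The same index applies to $\mathcal G-e$ for small $e$.

We detect integrality by averaging over the $\iota$ characters of the quotient. Each contributes a unimodular constant times $\prod\omega_e^{t_e}$, where $\omega_e=\zeta\xi(e^-)/\xi(e^+)$ equals 1 on $\mathcal E_0$. If $\zeta=1$, then $\xi$ is constant and the character is trivial. By Lemma 3(iii), every other character has $\omega_e\ne1$ for at least $2m-2$ of the variables.

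Put $M=N\rho$, and let $q$ be the number of small edges. Write $t_e=Mx_e$ for small edges and $t_e=Ny_e^0+Mx_e$ for large ones. On $\mathcal B$, the large coordinates and all $y_w$ are comparable to their values at $y^0$, because $y_w^0\ge\lambda(y^0)/2$. By (1),

$$\chi(k/N)W_v(k)=N^{-d/2}M^{q/2}f(y^0+\rho\mathbf 1)\,\Phi(x,1/M)\prod_{e\text{ small}}b(t_e).$$

The function $\Phi$ does not otherwise depend on $N$. It is smooth on $\mathbb R^d\times[0,1]$, with uniformly bounded support and derivatives.

Expand $\Phi$ in $1/M$. By Poisson summation, the sum over a large variable is $M$ times the integral if $\omega_e=1$, and zero otherwise, up to an arbitrarily high power of $1/M$. Apply Lemma 2 to the small variables. We obtain $N^{d/2}\rho^df(y^0+\rho\mathbf 1)$ times an expansion in $M^{-1/2}$ with bounded coefficients. Nontrivial characters contribute only $O(M^{1-m})$ to this expansion.

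The bounds now follow from (12). The formulas for $\nu_0$ and $\nu_1$, summed over $u$ and $v$, give $A_0[\chi]$ and $A_1[\chi]$. ∎

Since $\lambda$ is Lipschitz, Whitney's construction gives balls $\mathcal B_i$ of bounded overlap, with centers $y^i\in\mathcal K$ and radii $\rho_i=c\lambda(y^i)>0$, on which $\lambda\asymp\rho_i$. It also gives functions $\psi_i\ge0$ satisfying the hypotheses of Lemma 5 on $\mathcal B_i$. Their sum is at most 1. For some $c'>0$, it equals 1 within distance $c'\lambda(y)$ of each $y\in\mathcal K$ with $\lambda(y)>0$.

For a fixed smooth $\chi$, apply Lemma 5 to each $\chi\psi_i$ with $N\rho_i\ge1$. The types not fully covered have $\lambda(y(k))\ll1/N$. By (10) and (13), they contribute $O_\chi(N^{d/2-m+1}\ln N)$.

For $j<2m-2$, estimate (10) shows that $A_j[\chi]:=\sum_iA_j[\chi\psi_i]$ converges absolutely. Its terms with $N\rho_i<1$ total $O_\chi(N^{j/2-m+1}\ln N)$. Thus

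$$D[\chi]=\sum_{j<2m-2}A_j[\chi]X^{(d-j)/2}+X^{d/2-m+1}\mathcal R_N[\chi],\tag{14}$$

where $\mathcal R_N[\chi]$ is $O_\chi(\ln N)$ plus a sum of errors of size $\mu(\mathcal B_i)\rho_i^{1-m}$. That sum is over the balls with $N\rho_i\ge1$ that meet the support of $\chi$. By (10), $\mathcal R_N[\chi]=O_\chi(\ln^2N)$. Taking $\chi=1$ gives the constants $A_j$ of the theorem.

To identify the logarithmic term, choose smooth functions $0\le\chi_a\le1$ with derivatives of order $j$ bounded by $O_j(\varepsilon^{-j})$, such that

- $\chi_a=1$ where $y_e>3\varepsilon$ on $\mathcal G_a$ and $|y_e|<\varepsilon/2$ off $\mathcal G_a$;
- $\chi_a$ is supported where $y_e>2\varepsilon$ on $\mathcal G_a$ and $|y_e|<\varepsilon$ off $\mathcal G_a$.

Their supports are disjoint. Put $\chi_*=1-\sum_a\chi_a$. A ball with $\rho_i\le\varepsilon/8$ that meets the support of $\chi_*$ avoids every $U_a(\varepsilon)$, and Lemma 5 applies to it with constants independent of $\varepsilon$. There are only finitely many larger balls. So (11) gives

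$$\mathcal R_N[\chi_*]=O(\varepsilon^{1/3}\ln^2N)+O_\varepsilon(\ln N).\tag{15}$$

#### 3.4.2 The Logarithmic Term

We now evaluate $D[\chi_a]$ for fixed $\varepsilon$. Let $w_0=a^r$ and $d'=d-2m+2$, which is the dimension of $\mathcal K_{\mathcal G_a}$. Split a type into three parts: the counts $k'$ on $\mathcal G_a$, the counts $k''$ on the cut around $w_0$, and the count $s$ of the loop at $w_0$. If the $m-1$ outgoing counts in $k''$ have sum $t$, then the $m-1$ incoming counts have sum $t-\delta_{uw_0}+\delta_{vw_0}$.

Suppose $s+t>0$, and fix $u$, $v$ and a tree $\mathcal T$ in (5). If $v\ne w_0$, let $e_0$ be the tree edge leaving $w_0$. If $v=w_0$, let $e_0$ be a tree edge entering $w_0$, and write its factor as $\frac{k_{e_0}}{s+t}\cdot\frac{s+t}{k_{e_0^-}}$. In both cases the summand is

$$\frac{b(s)}{(s+t)\,b(s+t)}\;k_{e_0}\prod_eb(k''_e)\tag{16}$$

times $(2\pi N)^{-d'/2}$ times a smooth function of $(k/N,1/N)$.

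For fixed $k''$ and $s$, the vector $k'$ runs over a coset of the lattice associated with $\mathcal G_a$. The coset is nonempty because $\mathcal G_a$ is connected and has a loop. By Poisson summation, the sum over $k'$ equals (16) times

$$X^{d'/2}g(k''/N,\,s/N,\,1/N),$$

with $g$ smooth, up to an error smaller than every power of $N$.

We have $g(0)=0$ unless $v\ne w_0$ and $w_0$ is a leaf of $\mathcal T$. In that case, deleting $e_0$ leaves a spanning tree of $\mathcal G_a$. So for given $u$ and a given outgoing edge $e_0$, the values $g(0)$ sum over $v$ and $\mathcal T$ to $I_\varepsilon:=\int\chi_a\,d\mu_{\mathcal G_a}$.

Next, for $t\ge1$, sum over the $k''$ with outgoing total $t$, and define

$$G_t(x_1,x_2,x_3)=\sum_{u,v,\mathcal T}\ \sum_{k''}k_{e_0}\prod_eb(k''_e)\;g(x_1k''/t,\,x_2,\,x_3).$$

This sequence is expandable of degree 0. To see this, use a smooth partition of unity in $k''/t$ to single out an outgoing and an incoming count of order $t$. Eliminate these two, expand their factors by (1), and apply Lemma 2 with $M=t$ to the others. The same argument applies to every derivative in $x$. Also

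$$G_t(0)=I_\varepsilon\,t\,\beta(t)\,[(V-1)\beta(t)+\beta(t-1)],$$

so the coefficient of $t^{-1}$ in $G_t(0)$ is $\gamma I_\varepsilon$.

It remains to study

$$\sum_{s,t}\frac{b(s)}{(s+t)\,b(s+t)}\,G_t\Big(\frac tN,\frac sN,\frac1N\Big).$$

We treat the last argument as a parameter and expand in it at the end. There are three ranges.

*The range $s=0$ or $t=0$.* After the sum over $k'$, these types leave a single sum and boundedly many further terms. By Lemma 1, they have an expansion of degree 1.

*The range $1\le s<t$.* Insert the expansion of $G_t$ and sum over $s$ first. Every exponent of $s$ lies in $\frac12+\mathbb Z$, so by (8) no logarithm arises. The sum over $t$ then has degree 1.

*The range $1\le t\le s$.* By (1), the first factor is $s^{-1}h(t/s,1/t)$, where $h$ is smooth and $h(0,\cdot)=1$. By (8), the logarithmic terms in the sum over $t$ are

$$\frac{\ln s}s\sum_{j\ge0}s^{-j}c_j(s/N,1/N),$$

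with $c_j$ smooth and $c_0(0,0)=\gamma I_\varepsilon$. Applying (8) again, the sum over $s$ has an expansion of degree 2. Its terms in $\ln^2N$ total $(\frac12\gamma I_\varepsilon+O(1/N))\ln^2N$.

Comparing the resulting expansion of $D[\chi_a]$ with (14), we find

$$\mathcal R_N[\chi_a]=\tfrac12\gamma I_\varepsilon\ln^2N+O_\varepsilon(\ln N).$$

Sum over $a$ and add (15). Letting $N\to\infty$ and then $\varepsilon\to0$ gives $\mathcal R_N[1]=(C+o(1))\ln^2N$. By Theorem 1, the error is in fact $O(\ln N)$. This proves (7).

#### 3.4.3 The Sign of the Coefficient

The table in Section 2.1 settles $m\le5$. Let $j=m-1\ge5$ and $u=V-1\ge j$, and put $s=\sigma^2/2$, $F=B^j$ and $\eta=\pi^{-j}$. A tilde will denote evaluation at $\mathbf i\sigma$, which replaces $z=e^{-s}$ by $1/z$. By (4),

$$4\pi^2\gamma=\Re\oint(u+z)F\,d\tilde F,$$

where the integral is counterclockwise around $\sigma=0$. We shall use

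$$dF=jB^{j+1}dT=-jTB^{j+2}ds,\qquad z\tilde T=e^{\tilde T-1}.\tag{17}$$

*The contour.* The solutions of $Te^{1-T}=z$ branch only over $z=0$ and $z=1$. So $T$ continues holomorphically to the star-shaped region $|\Im s|\le\pi$ of the $\sigma$-plane, with $T-1-\ln T=s$ and $T\ne1$ for $\sigma\ne0$. This region has an arm along each half-axis. Its boundary consists of curves $\mathcal L_1,\dots,\mathcal L_4$ in the four quadrants, on which $z<0$.

On $\mathcal L_1$ and $\mathcal L_4$ we have the principal branch, so $T=-x$ with $x>0$ and $|z|=xe^{1+x}$. There $F$ is monotone between 0 and 1.

In the third quadrant, $\theta=\arg T$ is positive near the origin and satisfies $\Im T-\theta=\Im s>0$. It therefore cannot reach $0$ or $\pi$. Thus $T=(\pi+\theta)(\cot\theta+\mathbf i)$ on $\mathcal L_3$, with conjugate values on $\mathcal L_2$. On these two curves $|\Im T|>\pi$, and both coordinates of $T$ are monotone. Hence

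$$|F|\le\eta,\qquad\int|B|^p|dT|\le1.11\,\pi^{2-p}\quad(p\ge4),\qquad\int|dF|\le3.5j\eta<1 .$$

Far out, $T\to0$ in the right arm and $T\to\infty$ in the others. By (17), we may move $\oint F\,d\tilde F$ onto the four curves. We may do the same for $\oint zF\,d\tilde F$, provided we close the upper arm along $\Re s=-2$.

*The main curve.* On $\mathcal L_4$ the two integrals together give $-\int(u-|z|)F\,|d\tilde F|$. The part $|z|\le1$ contributes at most $-(u-1)B(-1)^{2j}<-(u-1)\,0.61^j$, since $x<0.28$ at $z=-1$. A positive contribution requires $|z|>5$, and hence $x>0.8$. By (17), it is at most

$$\frac je\int_{0.8}^\infty(1+x)^{1-j}\frac{dx}x\le2.5\cdot1.8^{-j}.$$

*The other curves.* Each of $\mathcal L_1,\mathcal L_2,\mathcal L_3$ contributes at most $\eta$ in modulus to $\oint F\,d\tilde F$. For $\mathcal L_1$ this follows on integrating by parts. The contributions to $\oint zF\,d\tilde F$ are bounded as follows.

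- On $\mathcal L_3$, (17) gives at most $\frac j{e\pi}\int|B|^{j-1}|dT|\le4.1j\eta$.
- On the retained part of $\mathcal L_1$ we have $x\le1$ and $|zF|\le e/4$, which gives $2.4j\eta$.
- On the retained part of $\mathcal L_2$ we have $|zF|\le e^2\eta$, which gives $0.1j\eta$.
- On the closing arc $|z|=e^2$. The inequality $|Te^{1-T}|^2\le e^{|1-T|^2}$ gives $|B|\le\frac12$. Also $\Re\tilde T=3+\ln|\tilde T|$, and $|\tilde T|>1$ by continuity. So $\Re\tilde T>4.4$ and $|\tilde B|<1/\pi$. The arc has length $2\pi$ in $s$, and (17) gives $0.7j\eta$.

Since $u\ge j\ge5$, these bounds yield

$$-4\pi^2\gamma\ge(u-1)\,0.61^j-2.5\cdot1.8^{-j}-(3u+8j)\eta\ge u\,0.61^j\,(0.8-0.32-0.43)>0 .$$

This completes the proof of Theorem 2. ∎

### 3.5 Proof of Theorem 3

We follow [2] in reducing the problem to equidistribution modulo one. Let $\mathbf E$ denote expectation under $\hat P/D_n$. By Kraft's inequality, $R_n^*\le\rho$ exactly when

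$$\sum_x2^{-\lfloor\rho-\log\hat P(x)\rfloor}=2^{-\rho}D_n\,\mathbf E\,2^{\{\rho-\log\hat P\}}\le1,$$

where braces denote the fractional part. Put $S_h=\mathbf E\,e^{2\pi\mathbf ih\log\hat P}$. The Koksma and Erdős–Turán inequalities [8] give, uniformly in $\rho$ and $H\ge1$,

$$\mathbf E\,2^{\{\rho-\log\hat P\}}=\frac1{\ln2}+O\Big(\frac1H+\sum_{1\le h\le H}\frac{|S_h|}h\Big).\tag{18}$$

It suffices to make this error $O(N^{-\kappa})$.

*Independent switches.* By pairing letters, choose $q$ disjoint sets of edges $Q_i=\{azb,\,a'zb',\,azb',\,a'zb\}$ with $z\in\mathcal A^{r-1}$. A *switch* adds an integer to the first two counts of $Q_i$ and subtracts it from the last two. It preserves $\partial k$ and every $k_w$.

Normalize the terms of (5) to a probability distribution on $(u,v,k,\mathcal T)$. Condition on $u$, $v$, $\mathcal T$ and the class of $k$ modulo switches. The weight then factorizes, so the $q$ switch variables are independent. Up to a constant, $\log\hat P$ is the sum of the phases $\varphi_i=\sum_{e\in Q_i}k_e\log k_e$.

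The four counts of a switch can be written as $s$, $s+p$, $S-s$, $S-s+p'$, with $0\le s\le S$ and $p,p'\ge0$. Put $K_i=1+\min_{e\in Q_i}k_e$. Treat the endpoints as singletons with $K=1$. Split the rest of the range into intervals with $\asymp K$ points on which $K_i\asymp K$. On each interval the weight has logarithmic derivative $O(1/K)$, and $\varphi_i^{(j)}\asymp_jK^{1-j}$ for every even $j\ge2$.

Suppose that on all their subintervals

$$\frac1K\Big|\sum_se^{2\pi\mathbf ih\varphi_i(s)}\Big|\ll\delta\,(N/K)^{1/2}.\tag{19}$$

Partial summation and conditional independence give $|S_h|\ll\delta^q\,\mathbf E\prod_i(N/K_i)^{1/2}$. By (13) and $D_n\gg N^{d/2}$, the last expectation is

$$\ll\int_{\min_ey_e\gg1/N}\ \prod_i\Big(\min_{e\in Q_i}y_e\Big)^{-1/2}d\mu .$$

Each vertex is the tail of at most $\lfloor m/2\rfloor<m$ of the $q$ minimizing edges. So by (9), each of the $O(\ln^EN)$ boxes contributes $O(1)$. Thus (19) implies

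$$|S_h|\ll\delta^q\ln^EN.\tag{20}$$

*Derivative tests.* Let a real phase $\psi$ satisfy $\psi^{(j)}\asymp\tau>0$ on an interval of length $O(K)$. For $j=2$, van der Corput's test (see [5, (1)]) gives $\sum e^{2\pi\mathbf i\psi(s)}\ll K\tau^{1/2}+\tau^{-1/2}$. This yields (19) with $\delta=(h/N)^{1/2}$. Taking $H=N^{q/(q+2)}$ in (18) proves the theorem for $\kappa<q/(q+2)$.

For $j\ge3$ and any $\epsilon>0$, Heath-Brown [5, Theorem 1] proved

$$\sum e^{2\pi\mathbf i\psi(s)}\ll_{j,\epsilon}K^{1+\epsilon}\Big(\tau^{\frac1{j(j-1)}}+K^{-\frac1{j(j-1)}}+K^{-\frac2{j(j-1)}}\tau^{-\frac2{j^2(j-1)}}\Big).$$

Let $h\le N^\kappa$ and $K\ge N^{1/2}$, and write $h=K^\theta$ with $0\le\theta\le2\kappa$. Choose the even $j$ with $\frac12\le j-1-\theta<\frac52$. Then $j(j-1)<(2\kappa+3)^2$. The left side of (19) is $\ll K^{-1/4}$ if $j=2$, and $\ll K^{\epsilon-1/(2j(j-1))}$ if $j\ge4$. Hence (19) holds with

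$$\delta=N^{-1/(4(2\kappa+3)^2)}.$$

For $K<N^{1/2}$ it holds trivially with the same $\delta$. If $4\kappa(2\kappa+3)^2<q$, then (18) and (20) with $H=N^\kappa$ complete the proof. ∎
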